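# Sphere Packing and Alphabet Sizes for Gaussian Wyner-Ziv Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest test-channel alphabet that comes within $\epsilon$ of the Wyner-Ziv (WZ) rate is studied for $d$-dimensional Gaussian sources, squared error, and distortions for which all reverse-waterfilling sub-channels are active. Arbitrary shaping, dithering, and estimators are permitted. The coefficient of $(\log 1/\epsilon)^d$ in the alphabet size is characterized in two limits, both taken after $\epsilon\to0$: strong side information and high resolution. In the first limit, the coefficient is inversely proportional to the optimal sphere packing density $\Delta_d$, and it is evaluated explicitly for $d=1,8,24$. Parallel scalar modulo quantizers asymptotically need at least one more bit level per dimension than necessary for $d=8$, and two more for $d=24$. At high resolution, withholding strong side information from the encoder multiplies the alphabet size by exactly $\binom{d}{d/2}/\Delta_d$, in every dimension.

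## I. Introduction

For Gaussian sources and squared error, an encoder loses no rate by not knowing the decoder's side information [1], [2]. The optimal test channel is continuous, whereas multilevel codes use an alphabet of some finite size $N$, with about $\log_2N$ binary levels. We ask how small $N$ can be.

Several structures approach the WZ curve. One uses nested lattices of growing dimension [3]. Another uses polar lattices with discrete Gaussian shaping [4], [5], for which $O(\log\log n)$ levels suffice at block length $n$. Şener, Kramer, Shamai, and Xu [6] use $M$ equally spaced points, a modulo interval, a dither, and shaping; see also [7]. They reach the curve as $M$ and the interval grow, and they treat vectors by running scalar quantizers in parallel. These are all achievability results.

The closest converse concerns scalar problems without side information. Building on [8], Ma, Wu, and Yang [9] showed that approximating a Gaussian density within divergence $\epsilon$ by a mixture of narrower Gaussians of fixed variance requires $\Theta(\log1/\epsilon)$ components. Their bounds leave the constant open. They also do not address the reuse of one label at many locations, which is the purpose of a modulo operator.

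We determine how far the alphabets of [6] can be reduced by any test channel, in the limits of strong side information and of high resolution. The main step shows that a nearly optimal test channel is close to a labeled set of Gaussian bumps. Locally, the bump centers must integrate bandlimited functions. Globally, centers with the same label must form a packing. These two conditions also suffice.

Some ingredients have precedents. The link between side information and graph coloring is due to Witsenhausen [10]. The flatness estimate (5) extends the lattice flatness factor [11] to weighted point sets. A related approximation by Gaussian mixtures holds for near-extremizers of the logarithmic Sobolev inequality [12]. The lower bound in (6) is the Cohn–Elkies argument [13] with space and frequency exchanged. Cohen, Cohn, and Viazovska [14] used this exchange for stealthy point processes, and we adapt it to unequal weights.

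Sec. II defines the problem and two geometric constants. Sec. III states and evaluates the results. Sec. IV proves the converse, Sec. V gives the construction, and Sec. VI concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural and $L=\log(1/\epsilon)$. We write $|x|_Q^2=x^TQ^{-1}x$. The centered Gaussian density with covariance $Q$ is $\varphi_Q$, with $\varphi_t=\varphi_{tI}$ and $\varphi=\varphi_I$. The unit ball of $\mathbb R^d$ has volume $v_d$. The Fourier transform is $\hat\psi(\omega)=\int\psi(x)e^{-i\omega^Tx}dx$. Binomial coefficients are defined by the gamma function. Implied constants may depend on $d$, the source, and other fixed parameters, but not on $\epsilon$ or the test channel.

### B. Wyner-Ziv Rates

Let $X=Y+Z$, where $Y,Z$ are independent centered Gaussian vectors in $\mathbb R^d$ and $Q_Z$ is invertible. Write $Y=GB$, where $B$ is standard Gaussian and $G$ may be singular. Throughout, the target distortion is $d\lambda$ with $0<\lambda<\lambda_{\min}(Q_Z)$. The WZ rate is then $R=\frac12\log\det(Q_Z/\lambda)$. It is achieved by adding Gaussian noise of covariance $S$ to $X$, where we define

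$$S=(\lambda^{-1}I-Q_Z^{-1})^{-1},\qquad K=Q_Z+S,\qquad \Sigma=Q_Y+K .$$

An *$N$-ary scheme* has a shared dither $D$ independent of $(X,Y)$, a test channel $P(u|x,D)$ with $N$ outputs, and an estimate $\hat X(U,Y,D)$. Its rate is $I(U;X|Y,D)$. Let $N(\epsilon)$ be the least $N$ for which a scheme has rate at most $R+\epsilon$ and $\mathrm E|X-\hat X|^2\le d\lambda$.

### C. The Gap as a Divergence

The gap of a scheme to the tangent of the WZ curve is

$$\Gamma=I(U;X|Y,D)-R+\frac{\mathrm E|X-\hat X|^2-d\lambda}{2\lambda}.$$

Since $R=h(Z)-\frac d2\log(2\pi e\lambda)$, the gap is the average divergence of $P_{X|U,Y,D}$ from $\mathcal N(\hat X,\lambda I)$.

Fix the dither value, discard labels of probability zero, and put $f_u(x)=P(u|x)$. A *bump* is a function $w\varphi_S(x-c)$ with weight $w>0$ and center $c$. Completing the square gives a bump $g_{u,y}$ with

$$P(u|y)\,\varphi_\lambda(x-\hat x(u,y))=\varphi_{Q_Z}(x-y)\,g_{u,y}(x).$$

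For fixed $y$, the map from $\hat x$ to $c$ is a bijection. Integrating over $x$ shows that

$$w\,\varphi_K(c-y)=P(u|y)\le1. \tag{1}$$

With $\operatorname{kl}(p,q)=p\log(p/q)-p+q$, we thus have

$$\Gamma=\sum\nolimits_u\mathrm E\big[\operatorname{kl}\big(f_u(X),g_{u,Y}(X)\big)\big]. \tag{2}$$

For given centers, the weights (1) minimize (2). We also use the elementary bounds

$$(\sqrt p-\sqrt q)^2\le\operatorname{kl}(p,q)\le C\big(1+\log_+(p/q)\big)(\sqrt p-\sqrt q)^2, \tag{3}$$

where $C$ is an absolute constant.

Expression (2) is invariant under linear changes of coordinates. In Secs. IV and V we therefore take $S=I$, so that $e^R=\sqrt{\det K}$.

### D. Packings and Quadratures

Let $\Delta_d$ and $\Delta_d^{\rm lat}$ be the optimal densities of sphere packings and lattice sphere packings. Periodic packings approach $\Delta_d$. Hermite's constant is $\gamma_d=4(\Delta_d^{\rm lat}/v_d)^{2/d}$. It grows linearly in $d$, and $\gamma_1=1$, $\gamma_2=2/\sqrt3$, $\gamma_8=2$, $\gamma_{24}=4$ [15].

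Define $\Delta_d^{\rm LP}=\inf v_d2^{-d}\zeta(0)/\hat\zeta(0)$ over real Schwartz functions with $\hat\zeta\ge0$, $\hat\zeta(0)>0$, and $\zeta(x)\le0$ for $|x|\ge1$. One has $\Delta_d^{\rm lat}\le\Delta_d\le\Delta_d^{\rm LP}$, with equalities for $d=1,8,24$ [13], [16], [17]. The preprint [18] gives equality for $d=2$.

A *quadrature of bandwidth $r$* is a non-negative tempered measure $\nu$ such that $\int\psi\,d\nu=\int\psi\,dx$ for all Schwartz $\psi$ whose transform has compact support in $\{|\omega|<r\}$. Its support points are its *nodes*. Testing against translates of one non-negative $\psi$ gives

$$\nu(\text{any unit cube})=O(1)\quad\text{uniformly for }r\ge1. \tag{4}$$

Bandlimited functions are dense in the Schwartz space, so quadratures converge vaguely to Lebesgue measure as $r\to\infty$. Moreover, for $1/2\le v\le1$ and $r\ge2$,

$$\sup_x|\nu*\varphi_v(x)-1|\le e^{-vr^2/2+O(r)}. \tag{5}$$

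To see this, cut off $\hat\varphi_v$ smoothly between the radii $r-1$ and $r-1/2$. The low-frequency part is integrated exactly. The remainder is at most $e^{-vr^2/2+O(r)}(1+|x|)^{-d-1}$ by integration by parts, and (4) applies.

Let $n(s)$ be the least number of nodes that a quadrature of bandwidth 1 can have in an open cube of side $s$. All cubes are axis-parallel. The function $n$ is non-decreasing and $n(ks)\ge k^dn(s)$ for integers $k$, so $q_d=\lim_{s\to\infty}n(s)/s^d$ exists. We claim

$$\frac{v_d}{(4\pi)^d\Delta_d^{\rm LP}}\le q_d\le\frac{v_d}{(4\pi)^d\Delta_d^{\rm lat}}. \tag{6}$$

For the upper bound, apply Poisson summation to a lattice whose dual is a densest lattice with minimum distance $1/(2\pi)$.

For the lower bound, let $\nu$ have bandwidth $r$ and $n(r)$ nodes in $J=(0,1)^d$. Fix $0<\eta<1$ and a bandlimited Schwartz $\psi\ge0$. Put $\sigma=\psi\nu$ and $r'=(1-\eta)r$. For large $r$ we have $\hat\sigma=\hat\psi$ on $|\omega|\le r'$, and

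$$\frac{r'^d\hat\zeta(0)\,\sigma(J)^2}{n(r)}\overset{(a)}\le\int\zeta(\omega/r')|\hat\sigma(\omega)|^2d\omega\overset{(b)}\le(2\pi)^d\zeta(0)\int\psi^2+o(1).$$

For step $(a)$, write the middle term as $r'^d\iint\hat\zeta(r'(x-x'))\,d\sigma\,d\sigma$, keep the diagonal in $J$, and apply Cauchy–Schwarz. Step $(b)$ discards $|\omega|\ge r'$. Now $\sigma(J)\to\int_J\psi$. Letting $\eta\to0$ and $\psi\to1_J$ in $L^2$ proves (6).

## III. Alphabet Sizes and Sphere Packing

### A. Label Reuse

Define

$$W(a,b)=|b|^2+|a-Gb|_K^2,\qquad h(a)=\big(1-\min_bW(a,b)\big)_+=(1-|a|_\Sigma^2)_+ .$$

A finite family $(a_j)$, with repetitions allowed, is *$t$-separated* if no $b$ satisfies $W(a_j,b)<t$ for two indices $j$. Informally, no likely side information leaves two of the points plausible.

Call a Riemann integrable $\beta\ge0$ *feasible* if $\sum_j\beta(a_j)\le1$ for every 1-separated family. A feasible $\beta$ is at most 1 and vanishes where $h=0$. For bounded $m\ge0$, put

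$$\chi(m)=\sup_{\beta\text{ feasible}}\int\beta(a)m(a)\,da,\qquad\Phi(Q_Y,K)=\frac{\chi(h^{d/2})}{v_d\sqrt{\det K}}. \tag{7}$$

Thus $\chi$ is a weighted fractional chromatic number, and $\Phi$ does not depend on the coordinates.

### B. Main Results

Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits, as $\epsilon\to0$, of

$$\frac{N(\epsilon)}{2^{d/2}v_d\,q_d\,e^RL^d}.$$

**Theorem 1.** Let $0<\lambda<\lambda_{\min}(Q_Z)$, and let $\theta^2$ be the largest eigenvalue of $Q_X^{-1}S$. Then

$$(1-2\theta)_+^d\,\Phi(Q_Y,K)\le\underline\rho\le\overline\rho\le1/\Delta_d. \tag{8}$$

For fixed $Q_Z$ and $\lambda$, both $\underline\rho$ and $\overline\rho$ tend to $1/\Delta_d$ as $\lambda_{\min}(Q_Y)\to\infty$.

**Theorem 2.** For fixed $Q_Y$ and $Q_Z$, both $\underline\rho$ and $\overline\rho$ tend to $\Phi(Q_Y,Q_Z)$ as $\lambda\to0$.

We first evaluate $\Phi$. The bounds on $N(\epsilon)$ are proved in Secs. IV and V.

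### C. Evaluating the Constant

*Packing bound.* Points at mutual $|\cdot|_K$-distance at least 2 are 1-separated, by the triangle inequality. Averaging the constraint on $\beta$ over the translates of a periodic packing gives

$$\chi(m)\le(\sup m)\,v_d\sqrt{\det K}/\Delta_d. \tag{9}$$

*Strong side information.* Take $K=I$, fix a cube $C$ and $0<\eta<1$, and let $\lambda_{\min}(Q_Y)\to\infty$. Then $h\to1$ on $C$. Eventually, no two points $a,a'\in C$ with $|a-a'|\le2(1-\eta)$ are 1-separated, as $b=G^{-1}(a+a')/2$ shows.

Hence $1_C/k$ is feasible, where $k$ is the largest number of points in $C$ with mutual distances exceeding $2(1-\eta)$. As $C$ grows, $k/|C|\to\Delta_d/(v_d(1-\eta)^d)$. Together with (9), this gives

$$\Phi(Q_Y,K)\to1/\Delta_d. \tag{10}$$

Since also $\theta\to0$, the last assertion of Theorem 1 follows from (8).

*No side information.* If $G=0$, the indicator of $\{|a|_K<1\}$ is feasible, because $W(a,0)<1$ on this set. Therefore

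$$\Phi(0,K)=\frac1{v_d}\int_{|a|<1}(1-|a|^2)^{d/2}da=\binom d{d/2}^{-1}. \tag{11}$$

*Scalar sources.* Put $\sin\alpha=\sqrt{K/\Sigma}$ and $a=\sqrt\Sigma\sin\xi$, with $0<\alpha\le\pi/2$ and $|\xi|<\pi/2$. Then $W(a,b)<1$ exactly when $\sin(\xi-\alpha)<b<\sin(\xi+\alpha)$. Points whose angles differ by nonzero multiples of $2\alpha$ are thus 1-separated. Among such angles, $\cos^2\xi$ is largest at the one in $[-\alpha,\alpha)$. Hence

$$\int\beta\sqrt h\,da=\sqrt\Sigma\int\beta\cos^2\xi\,d\xi\le\sqrt\Sigma\int_{-\alpha}^\alpha\cos^2\xi\,d\xi .$$

The indicator of $|\xi|<\alpha$ gives equality, and it is feasible because $W(a,0)<1$ there. We obtain

$$\Phi=\frac12\Big(\cos\alpha+\frac\alpha{\sin\alpha}\Big). \tag{12}$$

*Continuity.* Decreasing $W$ enlarges both $h$ and the feasible set. Dividing $W$ by $1+\eta$ is a dilation that multiplies $\chi(h^{d/2})$ by $(1+\eta)^{d/2}$. Since $Q_Z\preceq K\preceq(1+o(1))Q_Z$ as $\lambda\to0$, we have

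$$\Phi(Q_Y,K)\to\Phi(Q_Y,Q_Z). \tag{13}$$

Again $\theta\to0$, so (8) implies the lower bound in Theorem 2.

### D. Comparisons

*Vector sources.* By (6) and (8), every $Q_Y$ satisfies

$$N(\epsilon)\le(1+o(1))\,e^R\Big(\frac{\sqrt2\,L}{\pi\gamma_d}\Big)^d. \tag{14}$$

For $d=1,8,24$, the constant is optimal over all schemes in the limit of strong side information. The same holds for $d=2$ given [18].

Now consider a scalar quantizer of [6], with dithered and reduced signals $X',Y'$. Its rate $H(U|Y')-H(U|X')$ is at least $I(U;X|Y,D)$. Neither this rate nor the distortion depends on $\sigma_y^2$.

If $d$ such quantizers together come within $\epsilon$ of the WZ curve, then each has $\Gamma\le\epsilon$ for every $\sigma_y^2$. The converse in Sec. IV uses only this inequality. Applying it with $\sigma_y^2\to\infty$ gives

$$\prod\nolimits_iM_i\ge(1-o(1))\,e^R(\sqrt2L/\pi)^d .$$

Comparing with (14), the parallel structure asymptotically uses at least $\log_2\gamma_d$ unnecessary bit levels per dimension. This is one level for $d=8$, two for $d=24$, and $\log_2d-O(1)$ in general.

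*Scalar sources.* At high resolution, (12) applies with $\sin\alpha=\sigma_z/\sigma_x$. The three sources of [6, Fig. 2] give the following values.

| $(\sigma_y^2,\sigma_z^2)$ | $(0,2)$ | $(1,1)$ | $(3/2,1/2)$ |
|---|---|---|---|
| $1/\Phi$ | 1.273 | 1.100 | 1.045 |

Asymptotically, the modulo structure needs at least $1/\Phi$ times the optimal number of points. The short-code simulations of [6] show a similar trend, although they concern a different regime.

*Encoder side information.* If the encoder also knows $Y$, then $Y$ acts as a dither for the source $Z$, and the least alphabet is that for $Q_Y=0$. By Theorem 2 and (11), withholding $Y$ multiplies the high-resolution alphabet size by $\binom d{d/2}\Phi(Q_Y,Q_Z)$. By (9) and (10), the supremum of this factor over $Q_Y$ is its limit for strong side information, namely

$$\binom d{d/2}\Big/\Delta_d .$$

The constant $q_d$ cancels, so this holds in every dimension. The factor is $4/\pi$ for $d=1$, about $2.21$ for $d=2$, and about $276$ for $d=8$.

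## IV. Test Channels and the Converse

We prove the first inequality in (8), and may assume $\theta<1/2$ and $N=O(L^d)$. Fix a dither value with $\Gamma\le\epsilon$, and put

$$\Lambda=(1-2\theta)L,\qquad\tau=\epsilon\exp(L^{3/4}).$$

The symbol $\Theta$ denotes factors of size at most $\exp(O(L^{2/3}))$.

Tile $\Omega=[-\lceil L^{2/3}\rceil,\lceil L^{2/3}\rceil]^d$ by unit cubes $J$. Write $M_J(f)=\int_Jp_Xf$, and let $\|\cdot\|_J$ be the norm of $L^2(J,p_X)$. For bumps, define $\operatorname{dist}(g,g')=\sup_\Omega|\log(g'/g)|$.

### A. Local Approximation

Let $p(b,x)$ be the density of $(B,X)$. Call $b$ *good* if

$$\sum\nolimits_u\int p(b,x)\big(\sqrt{f_u(x)}-\sqrt{g_{u,Gb}(x)}\big)^2dx\le\epsilon .$$

By (2) and (3), the left side has integral at most $\epsilon$ over $b$. Every unit cube thus contains a good $b$.

Fix a label $u$ and write $f=f_u$. For each $J$, choose a good $b$ within distance $O(1)$ of $\mathrm E[B|X=\text{center of }J]$, and put $g_J=g_{u,Gb}$. On the concentric cube $3J$, the density $p(b|x)$ is bounded below by a positive constant. Therefore

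$$\|\sqrt f-\sqrt{g_J}\|_{3J}=O(\sqrt\epsilon). \tag{15}$$

Call $J$ *heavy* if $M_J(f)\ge\tau$. Since $f\le1$, heavy cubes lie within $O(\sqrt L)$ of the origin, so there are $O(L^{d/2})$ of them.

For heavy $J$, (15) gives $M_J(g_J)=(1+o(1))M_J(f)$, so $g_J(x)\ge\epsilon$ for some $x\in J$. By (1), the center $c$ of $g_J$ satisfies $|x-c|^2-|c-Gb|_K^2\le O(L)$. Since $K\succ I$, we obtain

$$|c|=O(\sqrt L),\qquad w\le e^{O(L)}. \tag{16}$$

A bump is also determined by its values on one cube. More precisely, let $g$ be within distance 1 of a bump satisfying (16). Let $p$ be $p_X$, or $p(b,\cdot)$ with $|b|=O(\sqrt L)$. For any bump $g'$, any $J\subset\Omega$, and $\delta\le\exp(-L^{3/4}/4)$, we claim

$$\int_Jp\,(\sqrt g-\sqrt{g'})^2\le\delta^2\int_Jp\,g\quad\Longrightarrow\quad\operatorname{dist}(g,g')\le\Theta\delta. \tag{17}$$

To see this, observe that $\ell=\frac12\log(g'/g)$ is affine and that $pg$ varies by a factor $\Theta$ on $J$. Hence $\int_J(e^\ell-1)^2\le\Theta\delta^2=o(1)$. On a subcube of side $1/4$ at some vertex, $|\ell|$ is at least half its maximum on $J$. This maximum is therefore at most $\Theta\delta$. The same bound follows for the gradient of $\ell$, and then for $\ell$ on $\Omega$.

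### B. Global Approximation

Let $J$ be heavy and $\tau/2\le t\le M_J(f)$. For every $J'\subset\Omega$, we claim

$$M_{J'}(g_J)\ge t\quad\Longrightarrow\quad\operatorname{dist}(g_J,g_{J'})\le\Theta\sqrt{\epsilon/t}. \tag{18}$$

Follow the segment between the cube centers through touching cubes $J=J_0,\dots,J_k=J'$, where $k=O(L^{2/3})$. The function $p_Xg_J$ is log-concave and varies by a factor $\Theta$ on each cube. Thus $M_{J_i}(g_J)\ge t/\Theta$ for all $i$.

Suppose $\operatorname{dist}(g_J,g_{J_i})\le1$. Both $g_{J_i}$ and $g_{J_{i+1}}$ satisfy (15) on $J_{i+1}$, so (17) bounds their distance by $\Theta\sqrt{\epsilon/t}$, uniformly in $i$. These increments sum to $o(1)$. Induction proves (18).

Now list the heavy cubes by decreasing $M_J(f)$. Select $g_J$ unless it is within distance $1/2$ of a bump already selected. By (18), every selected $g$ and every $J\subset\Omega$ satisfy

$$M_J(g)\ge\tau\quad\Longrightarrow\quad\operatorname{dist}(g,g_J)\le\exp(-L^{3/4}/3). \tag{19}$$

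There are two cases.

- If $J$ is heavy, some selected $g$ from an equally heavy or heavier cube has $\operatorname{dist}(g,g_J)\le1/2$. Then (18) applies with $t=M_J(f)/2$. It gives $\operatorname{dist}(g,g_J)=o(1)$ and, with (15), $\|\sqrt f-\sqrt g\|_J\le\Theta\sqrt\epsilon$. By (19), every other selected $g'$ has $M_J(g')<\tau$.
- If $J$ is not heavy, every selected $g$ has $M_J(g)<2\tau$. Otherwise (19) and (15) would make $J$ heavy.

Let $F_u$ be the sum of the selected bumps. In both cases $\|\sqrt{f_u}-\sqrt{F_u}\|_J^2\le e^{-L+o(L)}$.

Put $F=\sum_uF_u=\mu*\varphi$, where $\mu$ has $O(L^{3d/2})$ atoms. Since $\sum_uf_u=1$, the triangle inequality gives $(1-\sqrt F)^2\le\sum_u(\sqrt{f_u}-\sqrt{F_u})^2$. The region outside $\Omega$ is negligible: its probability is at most $e^{-\eta L^{4/3}}$ for some $\eta>0$, and $F\le e^{O(L)}$ by (16). We thus have

$$\mathrm E\big(1-\sqrt{F(X)}\big)^2\le e^{-L+o(L)}. \tag{20}$$

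### C. Separation

Call a selected bump *large* if its weight is at least $L^{-3d}$. We claim that the centers of the large bumps of one label, divided by $\sqrt{2\Lambda}$, are 1-separated.

Suppose instead that two such bumps $g,g'$ have $W(c,b)<2\Lambda$ and $W(c',b)<2\Lambda$. Move $b$ by $O(1)$ to make it good. This changes $W$ by $O(\sqrt L)$, so

$$\int p(b,x)g(x)\,dx=w\,\varphi(b)\varphi_K(c-Gb)\ge e^{-\Lambda-o(L)} .$$

The integrand is Gaussian with fixed covariance and mean $O(\sqrt L)$. Hence some $J\subset\Omega$ carries a constant fraction of the integral.

Since $p(b,x)=O(p_X(x))$, we have $M_J(g)\ge\tau$. In the norm of $L^2(J,p(b,\cdot))$, compare $\sqrt g$ successively with $\sqrt{g_J}$, $\sqrt f$, and $\sqrt{g_{u,Gb}}$. By (19), (15), and goodness, the total relative error is at most

$$\exp(-L^{3/4}/3)+e^{-\theta L+o(L)} .$$

Now (17) gives $\operatorname{dist}(g,g_{u,Gb})=o(1)$. The same holds for $g'$, which contradicts $\operatorname{dist}(g,g')>1/2$.

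### D. Density of the Centers

We next undo the convolution in (20). Put $T=1+1/\theta$. Completing the square shows that

$$e^{-i\omega^T(c-x_0)-|c-x_0|^2/(2T)}=\int k(x)\varphi(x-c)\,dx$$

for a complex Gaussian function $k$ with

$$|k(x)|=(1+\theta)^{d/2}e^{(1+\theta)|\omega|^2/2}\,k_0(x),\qquad k_0(x)=e^{-\theta|x-x_0|^2/2}.$$

Convexity and $|z|_{Q_X}\le\theta|z|$ give

$$|x|_{Q_X}^2\le\frac{|x_0|_{Q_X}^2}{1-\theta}+\theta|x-x_0|^2 .$$

Also $\Sigma\preceq(1+\theta^2)Q_X$. Hence $k_0/p_X=O(e^{\kappa|x_0|_\Sigma^2/2})$, where $\kappa=(1+\theta^2)/(1-\theta)$. Observe that $\kappa\ge1+\theta$ and $\kappa(1-2\theta)<1$.

Whenever $|\omega|^2+|x_0|_\Sigma^2/2\le\Lambda$, we obtain

$$\Big|\int e^{-i\omega^T(c-x_0)-|c-x_0|^2/(2T)}\big(\mu(dc)-dc\big)\Big|\le\int|k|\,|F-1|\overset{(a)}\le e^{(\kappa\Lambda-L)/2+o(L)}. \tag{21}$$

Step $(a)$ uses $|F-1|\le2|1-\sqrt F|+(1-\sqrt F)^2$, Cauchy–Schwarz with weight $k_0$, and (20). The bound is exponentially small in $L$, uniformly in $x_0$ and $\omega$.

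Consider any sequence of pairs $(x_0,r)$ with $r\to\infty$ and $r^2+|x_0|_\Sigma^2/2\le\Lambda$. Let $\nu_L$ be the image of $r^de^{-|c-x_0|^2/(2T)}\mu(dc)$ under $z=r(c-x_0)$. By (21), the Fourier transform of $\nu_L-e^{-|z|^2/(2Tr^2)}dz$ tends to zero uniformly on the unit ball.

The argument for (4) shows that the $\nu_L$ have uniformly bounded mass on unit cubes. Every vague limit point is therefore a quadrature of bandwidth 1. The bumps that are not large contribute total mass $O(L^{-d})$ to $\nu_L$, so they do not affect the limit.

It follows that, for fixed $s$ and large $L$, the open cube of side $s/r$ about $x_0$ contains at least $n(s)$ large centers. Otherwise a limit point would have fewer than $n(s)$ nodes in a cube of side $s$. The sequence was arbitrary, so this is uniform in $x_0$.

Let $C$ be a closed cube with $h_C=\min_Ch>0$. Take $r^2=\Lambda h_C$ and fill $\sqrt{2\Lambda}\,C$ with cubes of side $s/r$. Letting $L\to\infty$ and then $s\to\infty$, the number of large centers in $\sqrt{2\Lambda}\,C$ is at least

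$$(1-o(1))\,2^{d/2}q_d\Lambda^d\,h_C^{d/2}|C| .$$

Finally, let $\beta$ be feasible. By Sec. IV-C and lower Riemann sums,

$$N\ge\sum_{\text{large centers }c}\beta\big(c/\sqrt{2\Lambda}\big)\ge2^{d/2}q_d\Lambda^d\Big(\int\beta\,h^{d/2}-o(1)\Big).$$

Taking the supremum over $\beta$ proves the first inequality in (8).

## V. Quadratures and Probabilistic Shaping

Choose $T\ge1$ and put $v=T/(T+1)$. Choose $0<t\le1$, finitely many non-overlapping cubes $C_i$, and numbers $h_i>0$ such that $H=\sum_ih_i1_{C_i}$ satisfies

$$vH(a)+|a|_{\Sigma+TI}^2\ge t\quad\text{for almost all }a. \tag{22}$$

Let $C_i^+$ be the open cube obtained by moving each face of $C_i$ outward by $\sqrt T$. We will show that

$$\overline\rho\le\frac{\chi(m)}{t^d\,v_d\sqrt{\det K}},\qquad m=\sum\nolimits_ih_i^{d/2}1_{C_i^+}. \tag{23}$$

### A. Nodes and Labels

Fix $0<t'<t''<t$ and now put $\Lambda=L/t'$. Let $\nu_i$ be a quadrature of bandwidth $\sqrt{\Lambda h_i}$ with the fewest possible nodes in $\sqrt{2\Lambda}\,C_i^+$. List these nodes, for all $i$, as $c_j$. Put $a_j=c_j/\sqrt{2\Lambda}$ and $n_L=2^{d/2}q_d\Lambda^d$.

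The quadrature $\nu_i$ contributes $(h_i^{d/2}|C_i^+|+o(1))n_L$ points. By the definition of $q_d$, every subcube receives at least its proportional share, up to $o(n_L)$. Hence the counting measure of the $a_j$, divided by $n_L$, converges weakly to $m(a)\,da$.

We claim that $(\chi(m)+o(1))n_L$ labels suffice to make every label class $t''$-separated.

To see this, note that $\sqrt W$ is Lipschitz in $a$, uniformly in $b$. Partition space into cubic cells so small that $W(a,b)<t''$ implies $W(a',b)<1$ for all $a'$ in the cell of $a$. Call a cell *live* if it contains an $a$ with $\min_bW(a,b)<t''$. Points in other cells may receive any label.

Call a set $\mathcal A$ of live cells *admissible* if some 1-separated family has one point in each. Every family with at most one point in each cell of $\mathcal A$, and no others, is then $t''$-separated. Linear programming duality gives

$$\min\Big\{\sum_{\mathcal A}x_{\mathcal A}:\ x\ge0,\ \sum_{\mathcal A\ni C}x_{\mathcal A}\ge\int_Cm\Big\}=\max\Big\{\sum_C\beta_C\int_Cm:\ \beta\ge0,\ \sum_{C\in\mathcal A}\beta_C\le1\Big\},$$

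where $C$ ranges over live cells and $\mathcal A$ over admissible sets. A 1-separated family has at most one point in each live cell. Thus $\sum_C\beta_C1_C$ is feasible, and both sides are at most $\chi(m)$.

Create $\lceil x_{\mathcal A}n_L\rceil$ labels for each $\mathcal A$. Each of these takes one unlabeled point, if available, from every cell of $\mathcal A$. Only $o(n_L)$ points remain in live cells, and they receive individual labels. This proves the claim.

### B. Shaping

Put $\psi_i=1_{\sqrt{2\Lambda}C_i}*\varphi_T$, and give a node $c_j$ of $\nu_i$ the weight $w_j=\psi_i(c_j)\nu_i(\{c_j\})$. Delete nodes with $w_j<e^{-\Lambda}$, and then delete unused labels. By (4), the remaining weights are $O(1)$.

Let $F_u$ be the sum of the bumps $w_j\varphi(x-c_j)$ with label $u$, and let $F=\sum_uF_u$. The test channel is

$$P(u|x)=f_u(x)=F_u(x)/F(x).$$

The decoder finds the node with label $u$ that maximizes $w_j\varphi_K(c_j-y)$. It uses the estimate corresponding to this center. Write $g_{u,y}$ for the bump of this node.

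We first show that $F$ is nearly flat. We have $\psi_i\le e^{-\Lambda}$ outside $\sqrt{2\Lambda}\,C_i^+$. Hence $F$ differs from $\sum_i(\psi_i\nu_i)*\varphi$ by $O(L^de^{-\Lambda})$, uniformly. The identity

$$\varphi_T(c-z)\varphi(x-c)=\varphi_{T+1}(x-z)\,\varphi_v\Big(c-\frac{Tx+z}{T+1}\Big)$$

and (5) give

$$|F(x)-1|\le e^{o(L)}\int\varphi_{T+1}(x-z)\,e^{-v\Lambda H(z/\sqrt{2\Lambda})/2}dz+O(L^de^{-\Lambda}).$$

Observe that $Q_X+(T+1)I=\Sigma+TI$. Jensen's inequality and (22) thus yield

$$\sum\nolimits_u\mathrm E\big(\sqrt{f_u}-\sqrt{F_u}\big)^2=\mathrm E\big(1-\sqrt F\big)^2\le\mathrm E(1-F)^2\le e^{-t\Lambda+o(L)}. \tag{24}$$

Next, summing over pairs of distinct nodes with the same label,

$$\begin{aligned}\sum\nolimits_u\mathrm E\big(\sqrt{F_u}-\sqrt{g_{u,Y}}\big)^2&\le\sum\nolimits_u\mathrm E[F_u-g_{u,Y}]\\&\overset{(a)}\le O(1)\sum_{j,k}\int e^{-\max\{W(c_j,b),W(c_k,b)\}/2}\,db\overset{(b)}\le e^{-t''\Lambda+o(L)}.\end{aligned} \tag{25}$$

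Step $(a)$ holds because each rejected node has conditional mass $w_j\varphi_K(c_j-y)$ at most that of the chosen node. Step $(b)$ holds because the maximum is at least $\max\{2t''\Lambda,|b|^2\}$, by separation.

### C. Rate and Distortion

We have $f_u\le1$, $w_j\ge e^{-\Lambda}$, and $|c_j|=O(\sqrt L)$. The logarithmic factor in (3) is therefore $O(L+|x|^2)$, and the event $|X|>L$ contributes $e^{-\eta L^2}$ at most, for some $\eta>0$. The weights (1) minimize (2), so (24) and (25) give

$$\Gamma\le e^{-t''\Lambda+o(L)}\le\epsilon^{1+\eta'}$$

for some $\eta'>0$ and all small $\epsilon$.

It remains to meet the distortion constraint. Put $\lambda_\pm=\lambda\pm\epsilon^{1/2+\eta'/4}$, and use the same nodes, weights, and labels in the coordinates normalized for $\lambda_\pm$. All quadratic forms change by factors $1+o(1)$, so both schemes have gap at most $\epsilon^{1+\eta'}$ to their respective tangents.

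The WZ curve is convex and has positive second derivative near $d\lambda$. The two distortions are therefore $d\lambda_\pm+O(\epsilon^{1/2+\eta'/2})$, which lie on opposite sides of $d\lambda$. Both rates are within $\epsilon^{1+\eta'}$ of the curve. Time-sharing through the dither gives distortion $d\lambda$ and rate $R+O(\epsilon^{1+\eta'/2})$ with the same alphabet. Letting $t'\to t$ proves (23).

### D. Choice of Parameters

For Theorem 1, take one cube containing $\{|a|_{\Sigma+TI}\le1\}$, with $h_1=1$ and $t=v$. Then (22) holds, and (9) and (23) give $\overline\rho\le v^{-d}/\Delta_d$. Letting $T\to\infty$ completes the proof of (8).

For Theorem 2, put $\delta^2=\lambda/\lambda_{\min}(Q_Z)$ in the original coordinates. After normalization we have $\Sigma\succeq K\succeq\delta^{-2}I$. Take $T=1/\delta$, so that $v=1/(1+\delta)$ and $\Sigma+TI\preceq(1+\delta)\Sigma$.

Let the $C_i$ be the cubes of a grid of side $\delta^{-3/4}$ that meet $\{h>0\}$, and put $h_i=\sup_{C_i}h$. Then (22) holds with $t=1/(1+\delta)$.

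Each cube has $|\cdot|_\Sigma$-diameter $O(\delta^{1/4})$, and $|C_i^+|/|C_i|=(1+2\delta^{1/4})^d$. Hence $m\ge h^{d/2}$ and, as $\lambda\to0$,

$$\int(m-h^{d/2})=o\big(\sqrt{\det\Sigma}\big)=o\big(\sqrt{\det K}\big).$$

Feasible functions are at most 1, so $\chi(m)\le\chi(h^{d/2})+o(\sqrt{\det K})$. Now (23) and (13) complete the proof of Theorem 2.

## VI. Conclusions

Gaussian WZ coding has no rate loss, but it has an alphabet loss. In the limits of strong side information and of high resolution, the least alphabet size factors into a quadrature constant and a label-reuse constant. For strong side information, the latter is the reciprocal of the sphere packing density. The $E_8$ and Leech lattices attain both geometric constants in their dimensions.

The results are asymptotic and concern test-channel alphabets rather than code length or complexity. The exact coefficient at finite resolution and finite $Q_Y$ is not determined here, nor is $q_d$ in general. It would also be useful to learn whether the saved bit levels can be realized with short polar codes.
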